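# Stochastic Riccati and Lyapunov Equations in Almost Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a randomized algorithm that computes the stabilizing solution of a dense stochastic algebraic Riccati equation, in discrete or continuous time, at almost the cost of evaluating its residual. For $n$ states, $O(n)$ inputs, $m$ terms and condition number $\kappa$, accuracy $\epsilon$ takes $m\,n^{\omega}(n\kappa)^{o(1)}\log(1/\epsilon)$ arithmetic operations, where $n^\omega$ is the cost of a matrix product. The only hypothesis is that the stabilizing solution exists. The weights may be indefinite, and no stabilizing initial guess is needed. The same bound holds for every stable generalized Lyapunov equation. For fixed $m$, polynomial $\kappa$ and classical multiplication, the cost is $n^{3+o(1)}$, against $O(n^6)$ for one Newton step by vectorization. The main tool is a subspace descent method that compresses any completely positive contraction, given only as a black box, into $n^{o(1)}$ matrix products.

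## I. Introduction

The optimal feedback for a linear system with multiplicative noise is determined by the stabilizing solution of a stochastic Riccati equation [2]. Without noise, doubling algorithms find this solution with few matrix products and inversions [3]. Noise destroys the invariant-subspace structure behind those algorithms. The standard alternatives either factor linear systems in $n^2$ unknowns or slow down as the closed loop approaches instability.

We treat these equations in the following form. Given a symmetric $M$ of order $n+r$ and matrices $C_1,\dots,C_m\in\mathbb R^{n\times(n+r)}$, put
$$\Pi(X)=M+\sum_{i=1}^m C_i^{\mathsf T}XC_i .$$
Partition $\Pi(X)$ into blocks of orders $n$ and $r$. The problem is to solve
$$X=\mathcal R(X):=\Pi_{11}(X)-\Pi_{12}(X)\Pi_{22}(X)^{-1}\Pi_{21}(X),\qquad \Pi_{22}(X)\succ0. \tag{$\mathcal P$}$$
Instances include the stochastic discrete- and continuous-time Riccati equations (DARE and CARE), generalized Lyapunov equations ($r=0$), and $X+\sum_iA_i^{\mathsf T}X^{-1}A_i=Q$.

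Darmwal and Rajawat [1] solve dense nonlinear matrix equations by rank-one Riemannian subspace descent (R1RSD), choosing directions by the power method. Their total cost is nearly cubic in $n$. However, their global guarantee is proportional to a condition number, and it assumes geodesic strong convexity, smoothness and a spectral gap. We show that nearly cubic cost is attainable for all of $(\mathcal P)$, without those assumptions and with subpolynomial dependence on conditioning. We also use descent along directions found by power iteration, but we apply it to the inverse of the linearized equation. Our contributions are the following.

- Any completely positive contraction on $n\times n$ matrices can be approximated in operator norm by a program of cost $n^{\omega+o(1)}$, using $n^{o(1)}$ evaluations (Theorem 1). The map need not be self-adjoint, unital or trace preserving.
- Every stable generalized Lyapunov equation can be solved in almost matrix multiplication time (Theorem 2).
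- Problem $(\mathcal P)$ reduces, without an initial guess, to $O(\log^2(n\kappa))$ such linear problems. The total cost (Theorem 3) is
$$m\,(n+r)^{\omega}\,e^{O(\sqrt{\log(n\kappa)})}\log(1/\epsilon).$$

The exponent $\omega$ cannot be lowered without speeding up approximate matrix multiplication (Section V).

### A. Related Work

Newton's method for $(\mathcal P)$ is analyzed in [4]. Each step is a generalized Lyapunov equation, whose direct solution takes $O(n^6)$ classical operations [7]. Fixed-point, splitting and Krylov methods avoid that cost [6]–[8], but their iteration counts depend on conditioning. The doubling method of [5] enlarges its matrices at every step. Low-rank methods such as [9] require solutions of low numerical rank. Table I summarizes the comparison.

**Table I.** Dense solvers for fixed $m\ge2$ and $r=O(n)$, omitting logarithms.

| Algorithm | Cost | Qualification |
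|---|---|---|
| Newton, vectorized [4] | $n^{2\omega}$ per step | stabilizing start |
| Newton with a Krylov solver [8] | $n^\omega$ per inner iteration | up to $n^2$ inner iterations |
| Fixed point, splitting [6], [7] | $n^\omega$ per iteration | rate can be arbitrarily close to 1 |
| R1RSD [1] | $n^3L/\mu$ in total | $L$-smooth, $\mu$-strongly convex, spectral gap |
| Theorem 3 | $n^\omega(n\kappa)^{o(1)}$ in total | a stabilizing solution exists |

Several ideas used below come from solvers for Laplacians and M-matrices. Recursive preconditioning with subpolynomial overhead appears in [10]. Alternating between rescaling and halving a shift is the strategy of [11]. Learning a structured preconditioner from matrix–vector products along a homotopy is due to [12]. These works rely on entrywise signs, which the vectorized Lyapunov operator does not have.

Query-efficient learning of structured matrices is studied in [13], and compression of explicitly given quantum channels, in a different norm, in [14]. The bilinear problem in Lemma 3 is of noncommutative Grothendieck type [15]. Our use of the Earle–Hamilton theorem follows Helton, Rashid Far and Speicher [16].

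## II. Notation and Background

### A. Notation

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^{\mathsf T}Y$. For a linear map $\mathcal A$ between matrix spaces, $\|\mathcal A\|$ is the norm induced by $\|\cdot\|_F$, and $\mathcal A^*$ is the adjoint. A *contraction* has norm at most one. The identity map is $\mathcal I$. A *corner* is a map $Z\mapsto LZR$, where $L$ and $R$ are orthogonal projectors.

We count exact real arithmetic operations, comparisons, square roots and standard Gaussian draws. Fix $\omega\in(2,3]$ such that matrix products cost $O(n^\omega)$. Inversion, Cholesky factorization and QR factorization have the same cost [17]. A symmetric eigendecomposition with relative backward error $\xi$ costs $n^\omega\operatorname{polylog}(n/\xi)$ [18]. We use eigendecompositions only in Lemma 1 and Theorem 2, and both tolerate an inverse polynomial backward error.

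Throughout, $\Lambda\ge e^{\sqrt{\log n}}$ is a parameter exceeding a large absolute constant. Thus $\log n\le\log^2\Lambda$. A quantity is *moderate* if it is at most $\Lambda^{O(1)}$. A linear map is *fast* if we hold programs that apply it and its adjoint in $\Lambda^{O(1)}n^\omega$ operations.

### B. Completely positive maps

A map is *completely positive* (CP) if it has the form $\Phi(X)=\sum_iK_iXK_i^{\mathsf T}$, where $X$ need not be symmetric. The class is closed under sums, compositions, adjoints and limits. We call $\Phi$ *stable* if its spectral radius is below one, and then write
$$\kappa(\Phi)=\|(\mathcal I-\Phi)^{-1}(I)\|.$$
Every CP map satisfies $\|\Phi(X)\|\le\|\Phi(I)\|\,\|X\|$. Applying this to the powers of $\Phi^*\Phi$ and of $\Phi$ gives two standard facts, for $D\succ0$.

- **(P1)** If $\Phi(D)\preceq bD$ and $\Phi^*(D)\preceq bD$, then $\|\Phi\|\le b$.
- **(P2)** If $D-\Phi(D)\succeq sI$ with $s>0$, then $\Phi$ is stable and $\kappa(\Phi)\le\|D\|/s$.

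The Schur complement $\mathcal R(X)$ is the minimum, in the semidefinite order, of $J^{\mathsf T}\Pi(X)J$ over block columns $J=[I;F]$. The minimum is attained at $J_X=[I;-\Pi_{22}^{-1}\Pi_{21}]$. Hence $\mathcal R$ is monotone, its derivative
$$\mathcal R'(X)[Z]=\sum_i(C_iJ_X)^{\mathsf T}Z(C_iJ_X)$$
is CP, and
$$\mathcal R(Y)\preceq\mathcal R(X)+\mathcal R'(X)[Y-X]. \tag{1}$$

### C. Gaussian matrices

Gaussian matrices below are centered and may have arbitrarily correlated entries.

**Definition 1 (Flatness).** A Gaussian matrix $Z$ is *$\theta$-flat* if $\mathbb EZZ^{\mathsf T}\preceq\theta I$ and $\mathbb EZ^{\mathsf T}Z\preceq\theta I$.

Let $Z_1,Z_2$ be jointly Gaussian with dimensions at most $n$, and let $Z_i$ be $\theta_i$-flat.

- **(G1)** We have $\mathbb P(\|Z_i\|>u\sqrt{\theta_i})\le2ne^{-u^2/2}$ [19, Thm. 1.5]. In particular, $\mathbb E\|Z_i\|^2\le\Lambda^2\theta_i$.
- **(G2)** The map $W\mapsto\mathbb E[Z_1WZ_2^{\mathsf T}]$ has norm at most $\sqrt{\theta_1\theta_2}$. This is Cauchy–Schwarz applied to $\mathbb E\langle VZ_2,Z_1W\rangle$.
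- **(G3)** Suppose a random matrix of dimensions at most $n^2$ has norm at most $b\|Z_1\|\|Z_2\|/\sqrt{\theta_1\theta_2}$, and $1/\tau$ is moderate. Then the mean of moderately many independent copies is within $\tau b$ of its expectation, except with probability $e^{-\Lambda}$. This follows by truncating with (G1) and applying the matrix Bernstein inequality [19, Thm. 1.6].

Sample means likewise estimate $\mathbb E\|Z\|_F^2$ to relative error $\tau$. They estimate $\mathbb E\langle Z_1,Z_2\rangle$ to error $\tau(\mathbb E\|Z_1\|_F^2\,\mathbb E\|Z_2\|_F^2)^{1/2}$. We use these scalar estimates only for normalization and threshold tests. Our constants allow a one percent error in each normalization and threshold, so we write the estimates as exact.

Every algorithm below uses moderately many sampling events, and we assume that all succeed. *With high probability* means with probability at least $1-\Lambda^{O(1)}e^{-\Lambda}$.

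## III. Subspace Descent for Completely Positive Maps

This section proves the following result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\Phi$ be a CP contraction on $\mathbb R^{n\times n}$. Suppose we can evaluate a linear map $\mathcal F$ and its adjoint, where $\|\mathcal F-\Phi\|\le\Lambda^{-c}$. Then $\Lambda^{O(1)}$ evaluations and $\Lambda^{O(1)}n^\omega$ further operations produce, with high probability, a fast map $\Psi$ with*
$$\|\Psi-\Phi\|\le1/\Lambda .$$
*The program for $\Psi$ does not call $\mathcal F$.*

We minimize a smooth surrogate for the norm of the error. If its gradient is flat, we find a fast descent direction. Otherwise we remove a small subspace, which also lowers the objective, and treat that subspace later.

A *cell* $a=(P_a,Q_a)$ is a pair of orthogonal projectors on $\mathbb R^n$, of ranks $p_a$ and $q_a$. Its *volume* is $p_aq_a$. A *subcell* has smaller ranges. Two cells define the block
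$$\Phi_{ab}(X)=Q_a\Phi(P_aXP_b)Q_b,$$
and $\mathcal F_{ab}$ is defined in the same way. In orthonormal bases these blocks map $\mathbb R^{p_a\times p_b}$ to $\mathbb R^{q_a\times q_b}$. Each diagonal block $\Phi_{aa}$ is a CP contraction. When a block is fixed, we write
$$p=\min(p_a,p_b),\qquad q=\min(q_a,q_b).$$

### A. Subspace selection

**Lemma 1.** *Let $Z$ be Gaussian with $\mathbb E\|Z\|_F^2\le2$, and let $\theta\ge1/n$. With moderately many samples and $\Lambda^{O(1)}n^\omega$ operations, one can find projectors $L,R$ of corank at most $16/\theta$ such that $LZR$ is $\theta$-flat.*

*Proof.* Initially $Z$ is $2$-flat. Suppose the current matrix is $t$-flat with $t>\theta$. By (G3), estimate both of its second-moment matrices within $t/8$. On each side, discard the eigenvectors of the estimate whose eigenvalues exceed $3t/8$.

The true moment is at least $t/4$ on the discarded space, so that space has dimension at most $8/t$. On its complement the true moment is at most $t/2$, and projecting on the other side can only lower it. The new matrix is therefore $t/2$-flat. Repeat inside the remaining subspaces. There are $O(\log n)$ rounds, and the discarded dimensions on each side sum to at most $16/\theta$. ∎

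Let $\ell$ be the least odd integer with $\ell\ge\max(3,4\log_2n)$. Our objective is the Schatten norm
$$f(\mathcal E)=\big(\operatorname{tr}(\mathcal E^*\mathcal E)^\ell\big)^{1/(2\ell)},\qquad \|\mathcal E\|\le f(\mathcal E)\le2^{1/4}\|\mathcal E\|.$$
For $\mathcal E\ne0$, put $\mathcal H=\mathcal E^*\mathcal E/f(\mathcal E)^2$. Power iteration from a standard Gaussian matrix $G$ gives the *gradient pair*
$$X=\mathcal H^{(\ell-1)/2}G,\qquad Y=\mathcal EX/f(\mathcal E).$$
The normalization is available from $f(\mathcal E)^{2\ell}=\mathbb E\|\mathcal E(\mathcal E^*\mathcal E)^{(\ell-1)/2}G\|_F^2$. We have $\mathbb E\|Y\|_F^2=1$ and, by Hölder's inequality, $\mathbb E\|X\|_F^2\le\sqrt2$.

The functional
$$w(\mathcal A)=\mathbb E\langle Y,\mathcal AX\rangle$$
is the derivative of $f$ at $\mathcal E$, and $w(\mathcal E)=f(\mathcal E)$. Half the square of the Schatten $2\ell$-norm is $(2\ell-1)$-smooth with respect to that norm [20]. Therefore
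$$f(\mathcal E-\gamma\mathcal A)^2\le f(\mathcal E)^2-2\gamma f(\mathcal E)w(\mathcal A)+4\ell\gamma^2\|\mathcal A\|^2. \tag{2}$$

Suppose $\mathcal E=\mathcal Q\mathcal E\mathcal P$ for corners $\mathcal P,\mathcal Q$, so that $X=\mathcal PX$ and $Y=\mathcal QY$. Applying Lemma 1 inside these corners gives smaller corners $\mathcal P^\flat,\mathcal Q^\flat$ and the *flattened pair* $X^\flat=\mathcal P^\flat X$, $Y^\flat=\mathcal Q^\flat Y$. The mass lost is
$$\mu=\max\{\mathbb E\|X-X^\flat\|_F^2,\ \mathbb E\|Y-Y^\flat\|_F^2\}.$$
To *trim* means to replace $\mathcal P,\mathcal Q$ by $\mathcal P^\flat,\mathcal Q^\flat$.

**Lemma 2.** *We have*
$$f(\mathcal Q^\flat\mathcal E\mathcal P^\flat)\le\Big(1-\frac{\mu^2}{8\ell}\Big)f(\mathcal E), \tag{3}$$
*and, for every $\mathcal A$,*
$$|w(\mathcal A)-\mathbb E\langle Y^\flat,\mathcal AX^\flat\rangle|\le3\sqrt\mu\,\|\mathcal A\|. \tag{4}$$

*Proof.* Inequality (4) is Cauchy–Schwarz. For (3), suppose first that $X$ attains the maximum defining $\mu$, and put $\mathcal D=\mathcal I-\mathcal P^\flat$. Hölder's inequality gives
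$$\mu=\operatorname{tr}\mathcal D\mathcal H^{\ell-1}\le n^{2/\ell}(\operatorname{tr}\mathcal D\mathcal H^\ell)^{1-1/\ell}\le2(\operatorname{tr}\mathcal D\mathcal H^\ell)^{1/2}.$$
By Jensen's inequality,
$$\operatorname{tr}(\mathcal P^\flat\mathcal H\mathcal P^\flat)^\ell\le\operatorname{tr}\mathcal P^\flat\mathcal H^\ell\le1-\mu^2/4 .$$
If $Y$ attains the maximum, Jensen's inequality for $\mathcal E\mathcal E^*$ gives the smaller factor $1-\mu$. Projecting on the remaining side does not increase $f$. Taking roots proves (3). ∎

### B. Descent directions

Let $S\ge1$ and $1/\alpha\ge1$ be moderate. Suppose we can sample a jointly Gaussian pair such that
$$\begin{gathered}\mathbb E\|X\|_F^2\le2,\qquad \mathbb E\|Y\|_F^2\le2,\qquad \mathbb E\langle Y,\Phi_{ab}X\rangle\ge\alpha,\\ X\text{ is }(S/p)\text{-flat},\qquad Y\text{ is }(S/q)\text{-flat}.\end{gathered} \tag{5}$$
A *$\delta$-direction* is a fast contraction $\mathcal A$ with $\mathbb E\langle Y,\mathcal AX\rangle\ge\delta$. Both constructions below use moderately many samples and $\Lambda^{O(1)}n^\omega$ operations. We repeatedly use the bound $|\mathbb E\langle Y,\mathcal AX\rangle|\le2\|\mathcal A\|$.

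**Lemma 3.** *If $a=b$ and (5) holds, one can construct a $\delta$-direction with $1/\delta$ moderate.*

*Proof.* We first make the dimensions equal. Define
$$\iota_p(X)=d^{-1/2}\operatorname{diag}(X,\dots,X,0)\in\mathbb R^{n\times n},$$
with $d=\lfloor n/p\rfloor$ copies of $X$. This is a CP isometry. Replace $X,Y,\Phi_{aa}$ by $\iota_pX$, $\iota_qY$, $\iota_q\Phi_{aa}\iota_p^*$. A direction $\mathcal A$ for the new data gives the direction $\iota_q^*\mathcal A\iota_p$ for the old data. We may thus assume that $X,Y$ are $n\times n$ and $(2S/n)$-flat. Write the new CP contraction as $\Theta(Z)=\sum_iK_iZK_i^{\mathsf T}$.

Put $\mathcal T(A)=n\,\mathbb E[Y^{\mathsf T}AX]$. By (G2) and (5),
$$\|\mathcal T\|\le2S,\qquad \sum_i\langle K_i,\mathcal TK_i\rangle\ge\alpha n,\qquad \sum_i\|K_i\|_F^2=\langle I,\Theta(I)\rangle\le n.$$
If $L,R$ have corank at most $\nu n$, then
$$\sum_i\|K_i-LK_iR\|_F^2\le\langle I-L,\Theta(I)\rangle+\langle I,\Theta(I-R)\rangle\le2\sqrt\nu\,n.$$
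For any two corners $\mathcal P,\mathcal Q$ with such coranks, Cauchy–Schwarz now gives
$$\alpha\le\|\mathcal Q\mathcal T\mathcal P\|+6S\nu^{1/4}.$$
Take $\nu=(\alpha/(24S))^4$. By (G3), a sample mean $\widehat{\mathcal T}$ is fast and within $\alpha/32$ of $\mathcal T$. All these corners then satisfy
$$\alpha/2\le f(\mathcal Q\widehat{\mathcal T}\mathcal P)\le4S. \tag{6}$$

Set
$$\zeta'=(\alpha/(36S))^2,\qquad T'=\lceil10\ell\zeta'^{-2}\log(8S/\alpha)\rceil,\qquad S'=16T'/\nu .$$
Start with identity corners. Flatten the gradient pair of $\mathcal Q\widehat{\mathcal T}\mathcal P$ at level $S'/n$. If $\mu\ge\zeta'$, trim and repeat. After $T'$ trims the coranks would still be at most $\nu n$, while (3) would force $f<\alpha/2$. This contradicts (6), so some earlier round has $\mu<\zeta'$.

Let $(A,B)$ be the flattened pair in that round. By (4), $\mathbb E\langle B,\widehat{\mathcal T}A\rangle\ge\alpha/4$. The map $\mathcal B(Z)=n\,\mathbb E[AZB^{\mathsf T}]$ has norm at most $S'$, and
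$$\mathbb E\langle Y,\mathcal BX\rangle=\mathbb E\langle B,\mathcal TA\rangle\ge3\alpha/16 .$$
Approximate $\mathcal B$ within $\alpha/32$ by a sample mean, and divide by $2S'$. The result is a direction with $\delta=\alpha/(16S')$. ∎

Off-diagonal blocks need a different argument. If $p_b=q_b=1$, the block can be $x\mapsto Kx$ for an arbitrary orthogonal $K$, and few evaluations of this block reveal little about $K$. Complete positivity forces $K$ to appear in a diagonal block too. The next lemma recovers it from there.

**Lemma 4.** *Suppose (5) holds and we have fast maps $\Psi_a,\Psi_b$ within $\alpha^4/(400\Lambda^2S^2)$ of $\Phi_{aa},\Phi_{bb}$. Then one can construct a $\delta$-direction with $1/\delta$ moderate.*

*Proof.* Transposition exchanges $a$ and $b$, so assume $p=p_b$. Write
$$\Phi_{ab}(Z)=\sum_iK_iZH_i^{\mathsf T},\quad \Phi_{aa}(Z)=\sum_iK_iZK_i^{\mathsf T},\quad \Phi_{bb}(Z)=\sum_iH_iZH_i^{\mathsf T}.$$
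Put $W_i=\mathbb E[Y^{\mathsf T}K_iX]$, so that $\sum_i\langle H_i,W_i\rangle\ge\alpha$. We claim that
$$\sqrt{pq}\,\sum_i\|W_i\|_F^2\ge\beta:=\frac{\alpha^4}{50S}. \tag{7}$$

Let $U=\mathbb EXX^{\mathsf T}$, $V=\mathbb EY^{\mathsf T}Y$ and $\tau=\alpha^4/(64S)$. If $q=q_b$, put $E=I$. Otherwise $q=q_a$, and we let $E$ project onto the eigenspaces of $V$ with eigenvalue at least $\tau/q$. In both cases $\operatorname{rank}E\le2q/\tau$.

In the second case, $\|(I-E)V\|_F^2\le2\tau/q$ and $\|U\|_F^2\le2S/p$. Hence
$$\begin{aligned}\sum_i\langle(I-E)H_i,W_i\rangle&=\sum_i\mathbb E\langle Y(I-E)H_i,\,K_iX\rangle\\ &\le\langle(I-E)V,\Phi_{bb}(I_p)\rangle^{1/2}\,\langle I_q,\Phi_{aa}(U)\rangle^{1/2}\\ &\le(4\tau S)^{1/4}=\alpha/2 .\end{aligned}$$
In both cases, therefore, $\sum_i\langle EH_i,W_i\rangle\ge\alpha/2$. Also,
$$\sum_i\|EH_i\|_F^2=\langle E,\Phi_{bb}(I_p)\rangle\le\sqrt{2pq/\tau}.$$
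By Cauchy–Schwarz, the left side of (7) is at least $(\alpha/2)^2\sqrt{\tau/2}\ge\beta$.

Now let $(X',Y')$ be an independent copy of $(X,Y)$. Expanding the squares gives
$$\sum_i\|W_i\|_F^2=\mathbb E\langle Y,\ \Phi_{aa}(XX'^{\mathsf T})Y'\rangle. \tag{8}$$
Define
$$\mathcal B(Z)=\sqrt{pq}\;\mathbb E\big[\Psi_a(ZX'^{\mathsf T})Y'\big].$$
By (G1), $\sqrt{pq}\,\mathbb E\|X'\|\|Y'\|\le\Lambda^2S$. Thus $\|\mathcal B\|\le2\Lambda^2S$, and replacing $\Psi_a$ by $\Phi_{aa}$ changes $\mathcal B$ by at most $\beta/8$. Equations (7) and (8) give $\mathbb E\langle Y,\mathcal BX\rangle\ge3\beta/4$.

By (G3), approximate $\mathcal B$ within $\beta/8$ by a sample mean, and divide by $3\Lambda^2S$. The result is a direction with $\delta=\beta/(6\Lambda^2S)$. ∎

### C. Descent on one block

For an accuracy $\eta\le1$ with $1/\eta$ moderate, set
$$\alpha=\eta/4,\qquad \zeta=(\eta/48)^2,\qquad T=\lceil10\ell\zeta^{-2}\log(3/\eta)\rceil,\qquad S=16T\Lambda .$$
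Let $\delta\le\eta/20$ be supplied by Lemma 3 or Lemma 4, and put $\gamma=\eta\delta/(4\ell)$. Note that $S$ is fixed before $\delta$.

> **Algorithm 1: Subspace descent on the block $(a,b)$**
>
> 1. Set $\Psi=0$, and let $\mathcal P,\mathcal Q$ be identity corners.
> 2. While $\mathcal E=\mathcal Q(\mathcal F_{ab}-\Psi)\mathcal P$ has $f(\mathcal E)>\eta$, flatten its gradient pair at levels $S/p$ and $S/q$, and take one of the following steps.
>    - (i) If $\mu\ge\zeta$, trim.
>    - (ii) Otherwise, if $w(\mathcal F_{ab})\ge\eta/2$, find a $\delta$-direction $\mathcal A$ for $(X^\flat,Y^\flat)$, and add $\gamma\mathcal Q^\flat\mathcal A\mathcal P^\flat$ to $\Psi$.
>    - (iii) Otherwise, multiply $\Psi$ by $1-\gamma/5$.
> 3. Return $\mathcal Q\Psi\mathcal P$ and the subcells $a',b'$ given by the left and right projectors of $\mathcal P,\mathcal Q$.

**Lemma 5.** *Suppose $\|\mathcal F-\Phi\|\le\eta/20$. Suppose also that $a=b$ or that the maps required by Lemma 4 are available. Then Algorithm 1 stops after moderately many steps and returns a fast map within $2\eta$ of $\mathcal F_{a'b'}$. Each of the four projectors loses at most a fraction $1/\Lambda$ of its rank.*

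*Proof.* Initially $f\le3$. We show that every step lowers $f$.

In step (ii), inequality (4) gives
$$\mathbb E\langle Y^\flat,\Phi_{ab}X^\flat\rangle\ge\eta/2-\eta/8-\eta/10\ge\alpha .$$
So (5) holds for the flattened pair, and $w(\mathcal Q^\flat\mathcal A\mathcal P^\flat)\ge\delta$.

In step (iii), $w(-\Psi)=f(\mathcal E)-w(\mathcal F_{ab})\ge\eta/2$ and $\|\mathcal Q\Psi\mathcal P\|\le5$. So $-\mathcal Q\Psi\mathcal P/5$ is a contraction on which $w$ is at least $\delta$.

By (2), each of these two steps lowers $f^2$ by at least $\eta^2\delta^2/(4\ell)$. There are therefore moderately many of them.

By (3), step (i) occurs at most $T$ times. Each input projector loses rank at most $16Tp/S=p/\Lambda$, and each output projector at most $q/\Lambda$. Finally, $\Psi$ is a linear combination of the directions found. The cost of each direction is independent of the iteration number, so $\Psi$ is fast. ∎

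### D. Assembling the blocks

*Proof of Theorem 1.* If $a_0=(P_0,Q_0)$ is a subcell of $a=(P,Q)$, then $a$ splits into $a_0$ and the two *remainders*
$$a_1=(P-P_0,\,Q),\qquad a_2=(P_0,\,Q-Q_0).$$
The blocks $\mathcal F_{ab}$ are additive under such a splitting of either index. Cells of volume zero are dropped.

*Stage 1: diagonal blocks.* Start with $a=(I,I)$, and run Algorithm 1 on $(a,a)$ with accuracy $\eta_1$, using Lemma 3. By QR factorization, choose a common subcell $a_0$ of the two returned subcells that loses at most a fraction $2/\Lambda$ of each rank. Keep $a_0$ with the restricted approximation, and recurse on its two remainders.

Volumes shrink by a factor of at least $\Lambda/2$, so the depth is $O(1+\log n/\log\Lambda)=O(\log\Lambda)$. We obtain a splitting of $(I,I)$ into moderately many cells, with a fast approximation of every diagonal block. Subcells inherit these approximations by restriction.

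*Stage 2: all blocks.* For each pair $(a,b)$ of these cells, run Algorithm 1 with accuracy $\eta_2$, using Lemma 4 and the approximations from Stage 1. Keep the returned pair $(a_0,b_0)$, and recurse on
$$(a_1,b),\qquad(a_2,b),\qquad(a_0,b_1),\qquad(a_0,b_2).$$
The product of the two volumes shrinks by a factor of at least $\Lambda$, so the depth is again $O(\log\Lambda)$. Hence $\mathcal F$ is the sum of at most $\Lambda^{c_0}$ kept blocks. The absolute constant $c_0$ does not depend on $\eta_1$ or $\eta_2$.

*Parameters.* First take $\eta_2=\Lambda^{-c_0-2}$. This fixes $\alpha$ and $S$ for Stage 2, and hence the tolerance in Lemma 4. Let $\eta_1$ be a third of that tolerance. Finally, choose $c$ so that $\Lambda^{-c}\le\eta_1/20$. The sum of the kept approximations is fast, and its distance from $\Phi$ is at most $2\Lambda^{-2}+\Lambda^{-c}\le1/\Lambda$. ∎

## IV. Performance Analysis

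We now build the solvers. The following is our only assumption on $(\mathcal P)$.

**Assumption 1.** *There is a symmetric solution $X_\star$ of $(\mathcal P)$ for which $\mathcal R'(X_\star)$ is stable. We are given a number $\kappa\ge2$ that bounds*
$$\|M\|,\quad\Big\|\sum_iC_i^{\mathsf T}C_i\Big\|,\quad\|X_\star\|,\quad\|\Pi_{22}(X_\star)^{-1}\|,\quad\kappa(\mathcal R'(X_\star)).$$

Stability of $\mathcal R'(X_\star)$ is the usual mean-square stability of the closed loop. A finite $\kappa$ exists whenever a stabilizing solution does. In this section $N=n\kappa$, and $\Lambda$ is the larger of $e^{\sqrt{\log N}}$ and a sufficiently large constant.

We use iterative refinement in the form
$$\sum_{j<k}(\mathcal I-\mathcal M\mathcal L)^j\mathcal M=\big(\mathcal I-(\mathcal I-\mathcal M\mathcal L)^k\big)\mathcal L^{-1}. \tag{9}$$
For a CP map $\Phi$, write $\mathcal L_\lambda=(1+\lambda)\mathcal I-\Phi$. Let $t\ge n^\omega$ bound the cost of applying $\Phi$ or $\Phi^*$.

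**Lemma 6.** *Let $\Phi$ be a CP contraction, and let $1/(4N)\le\lambda\le1$. With high probability, one can construct a linear map $\mathcal M$ with $\|\mathcal I-\mathcal M\mathcal L_\lambda\|\le\Lambda^{-3}$. Constructing it, and applying it or its adjoint, each cost $\Lambda^{O(1)}t$.*

*Proof.* Choose shifts $1=\lambda_0\ge\dots\ge\lambda_K=\lambda$ with consecutive ratios at most $\Lambda$ and $K=O(\log\Lambda)$. Write $\mathcal L^{(k)}=\mathcal L_{\lambda_k}$. We construct maps $\mathcal M_k$ such that $\mathcal E_k=\mathcal I-\mathcal M_k\mathcal L^{(k)}$ has norm at most $\Lambda^{-3}$. A truncated Neumann series gives $\mathcal M_0$.

Given $\mathcal M_k$, put $\mathcal W=(\mathcal L^{(k)})^{-1}\mathcal L^{(k+1)}$. Then
$$\mathcal W=\mathcal I-(\lambda_k-\lambda_{k+1})(\mathcal L^{(k)})^{-1},\qquad \mathcal W^{-1}=\mathcal I+(\lambda_k-\lambda_{k+1})(\mathcal L^{(k+1)})^{-1}.$$
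Each $\lambda_k(\mathcal L^{(k)})^{-1}$ is a CP contraction. Hence $\|\mathcal I-\mathcal W\|\le1-1/\Lambda$, and $\mathcal W^{-1}/\Lambda$ is a CP contraction.

By (9) and the Neumann series in $\mathcal I-\mathcal W$, moderately many calls to $\mathcal M_k$ and $\Phi$ evaluate a fixed linear map that approximates $\mathcal W^{-1}$ within any prescribed fixed power of $1/\Lambda$. Theorem 1, applied to $\mathcal W^{-1}/\Lambda$ with parameter $\Lambda^3$, therefore yields a fast $\Psi$ with $\|\Psi-\mathcal W^{-1}\|\le\Lambda^{-2}$.

For $\mathcal N=\Psi\mathcal M_k$ we have
$$\mathcal I-\mathcal N\mathcal L^{(k+1)}=(\mathcal W^{-1}-\Psi)\mathcal W+\Psi\mathcal E_k\mathcal W,$$
which has norm at most $5\Lambda^{-2}$. Set
$$\mathcal M_{k+1}=2\mathcal N-\mathcal N\mathcal L^{(k+1)}\mathcal N .$$
This squares the error map, so $\|\mathcal E_{k+1}\|\le25\Lambda^{-4}\le\Lambda^{-3}$.

The program for $\Psi$ does not call $\mathcal M_k$. The application costs therefore satisfy $t_{k+1}\le2t_k+\Lambda^{O(1)}t$. Since $2^K$ is moderate, every $t_k$ is at most $\Lambda^{O(1)}t$. Constructing each level takes moderately many applications of the previous one. ∎

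### A. Solving generalized Lyapunov equations

**Theorem 2.** *Let $\Phi$ be any stable CP map with $\kappa(\Phi)\le\kappa$. With high probability, one can construct a linear map $\mathcal M$ with*
$$\|\mathcal I-\mathcal M(\mathcal I-\Phi)\|\le1/4 .$$
*Constructing it and applying it each cost $\Lambda^{O(1)}t$. Consequently, for every $H$ and $0<\epsilon\le1/2$, the equation $X-\Phi(X)=H$ can be solved to relative Frobenius error $\epsilon$ in $\Lambda^{O(1)}t\log(1/\epsilon)$ operations.*

*Proof.* For $0\le\lambda\le2N$, let $P_\lambda=\mathcal L_\lambda^{-1}(I)$ and $Q_\lambda=(\mathcal L_\lambda^*)^{-1}(I)$. These matrices have equal traces, and $P_\lambda\preceq P_0\preceq\kappa I$. Thus
$$(1+\lambda)^{-1}I\preceq P_\lambda,\,Q_\lambda\preceq NI .$$
By (P1), $\|\mathcal L_\lambda^{-1}\|\le N$. Since $\Phi(I)\preceq P_0$ and $\Phi^*(I)\preceq Q_0$, we also have $\|\Phi\|\le N$.

*Balancing.* Suppose we know symmetric $P,Q$ with
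$$\|\mathcal L_\lambda P-I\|\le\tfrac12,\qquad\|\mathcal L_\lambda^*Q-I\|\le\tfrac12. \tag{10}$$
Positivity of the inverse gives $\frac12P_\lambda\preceq P\preceq\frac32P_\lambda$, and likewise for $Q$. Factor $P=CC^{\mathsf T}$, diagonalize $C^{\mathsf T}QC=UD^2U^{\mathsf T}$, and put $V=CUD^{-1/2}$. Then
$$V^{-1}PV^{-\mathsf T}=V^{\mathsf T}QV=D,\qquad \|V\|,\ \|V^{-1}\|\le N^{O(1)}.$$
A backward error in the diagonalization only perturbs $Q$, and can be absorbed in (10).

The map $\Phi_V(Z)=V^{-1}\Phi(VZV^{\mathsf T})V^{-\mathsf T}$ is CP and similar to $\Phi$. By (10), both $\Phi_V(D)$ and $\Phi_V^*(D)$ are at most $(1+\lambda)D$. So $\Phi_V/(1+\lambda)$ is a contraction by (P1). Apply Lemma 6 to it with shift $\lambda/(1+\lambda)$, and then use (9). For $\lambda\ge1/(2N)$, this applies $\mathcal L_{2\lambda}^{-1}$ and its adjoint to any fixed inverse polynomial accuracy, at cost $\Lambda^{O(1)}t$.

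*Halving the shift.* We have
$$\mathcal L_{\lambda/2}^{-1}=\sum_{j\ge0}(3/4)^j\,(2\lambda\mathcal L_{2\lambda}^{-1})^j\,\mathcal L_{2\lambda}^{-1}. \tag{11}$$
Balancing with the exact pair $P_0,Q_0$ shows that $\Phi$ is a contraction in a norm equivalent to $\|\cdot\|_F$ within $N^{O(1)}$. In that norm $2\lambda\mathcal L_{2\lambda}^{-1}$ is also a contraction. Hence $O(\log N)$ terms of (11) give inverse polynomial accuracy, and sufficiently small errors in $\mathcal L_{2\lambda}^{-1}$ grow by at most a factor $N^{O(1)}$. Applying (11) and its adjoint to $I$, and symmetrizing, gives a pair satisfying (10) at $\lambda/2$.

Start at $\lambda=2N$, where the Neumann series gives (10). Halve the shift until $\lambda\le1/(2N)$. Only the matrices $P,Q$ pass between the $O(\log N)$ phases, so the costs add. In the last phase,
$$\|\mathcal I-\mathcal L_\lambda^{-1}\mathcal L_0\|=\lambda\|\mathcal L_\lambda^{-1}\|\le1/2 .$$
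Refining our approximation of $\mathcal L_\lambda^{-1}$ by (9), with $\mathcal L=\mathcal L_0$, gives $\mathcal M$. The last assertion also follows from (9). ∎

The solver accesses $\Phi$ only through evaluations. For an equation with $m$ explicit terms, $t=O(mn^\omega)$.

### B. Solving Riccati equations

**Theorem 3.** *Under Assumption 1, for $0<\epsilon\le1/2$, a randomized algorithm returns $X$ with $\|X-X_\star\|_F\le\epsilon$ in*
$$m\,(n+r)^\omega\,e^{O(\sqrt{\log(n\kappa)})}\log(1/\epsilon)$$
*operations, with probability at least $1-1/(n\kappa)$. It requires no initial guess.*

*Proof.* The substitution $X\mapsto X+\kappa I$ preserves the form of $(\mathcal P)$, with $M$ replaced by $M-\kappa\sum_iC_i^{\mathsf T}C_i+\operatorname{diag}(\kappa I,0)$. After replacing $\kappa$ by $2\kappa^2$, we may thus assume $X_\star\succeq0$. We follow the fixed points of
$$\mathcal R_s(X)=\varphi_s(\mathcal R(X))+4\kappa^2sI,\qquad \varphi_s(Y)=Y(I+sY)^{-1},$$
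from $s=1$ towards $s=0$. Note that $\varphi_s(Y)$ is the Schur complement of the lower right block in
$$\begin{pmatrix}Y&Y\\Y&Y+s^{-1}I\end{pmatrix}.$$
For real $s>0$, it follows that $\mathcal R_s$ has a CP derivative and satisfies (1) on $\{X\succeq X_\star\}$.

*Step 1: the path is analytic.* Let $Z$ be complex symmetric with $\operatorname{Re}Z_{22}\succ0$, and let $Z/Z_{22}$ denote its Schur complement. For $v=(x,-Z_{22}^{-1}Z_{21}x)$ we have $x^*(Z/Z_{22})x=v^*Zv$. The minimum formula for Schur complements then gives
$$\operatorname{Re}(Z/Z_{22})\succeq(\operatorname{Re}Z)/(\operatorname{Re}Z_{22}). \tag{12}$$

Let $|\arg s|<\pi/4$, and let $X$ be complex symmetric with $\operatorname{Re}X\succeq X_\star$. By (12) and monotonicity, $Y=\mathcal R(X)$ satisfies $\operatorname{Re}Y\succeq X_\star$. Put $\sigma=\operatorname{Re}(1/s)$, so that $1/\sigma\le2\operatorname{Re}s$. A second use of (12) gives
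$$\operatorname{Re}\varphi_s(Y)\succeq\varphi_{1/\sigma}(X_\star)\succeq X_\star-(\kappa^2/\sigma)I .$$
Also, $\varphi_s(Y)=s^{-1}I-s^{-2}(Y+s^{-1}I)^{-1}$ has norm at most $3/|s|$. Therefore
$$\operatorname{Re}\mathcal R_s(X)\succeq X_\star+(\operatorname{Re}s)I,\qquad\|\mathcal R_s(X)\|\le3/|s|+4\kappa^2|s|. \tag{13}$$

The Earle–Hamilton theorem [21] concerns a holomorphic self-map of a bounded domain whose image has positive distance from the boundary. It states that such a map has a unique fixed point, to which all orbits converge. By (13), it applies to $\mathcal R_s$ on $\{\operatorname{Re}X\succ X_\star,\ \|X\|<b\}$ for all large $b$. Call the fixed point $X(s)$. The iterates from $X_\star+I$ are holomorphic in $s$ and locally bounded, so $X(s)$ is holomorphic by Vitali's theorem. It is real for real $s$ and obeys the bounds (13).

*Step 2: bounds along the real path.* Let $s>0$ and $\Delta=X(s)-X_\star\succ0$. By (1) and (13),
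$$\Delta-\mathcal R_s'(X(s))[\Delta]\succeq\mathcal R_s(X_\star)-X_\star\succeq sI. \tag{14}$$
By (P2), $\mathcal R_s'(X(s))$ is stable and $\kappa(\mathcal R_s'(X(s)))\le3/s^2+4\kappa^2$.

Since $\varphi_s(Y)\preceq Y$ for $Y\succeq0$, inequality (1) at $X_\star$ gives $\Delta\preceq\mathcal R'(X_\star)[\Delta]+4\kappa^2sI$. Hence
$$\|X(s)-X_\star\|\le4\kappa^3s. \tag{15}$$

*Step 3: initialization.* For $s\ge1$, the map $\mathcal R_s$ preserves the convex set $\{X\succeq4\kappa^2sI\}$. On this set $X-X_\star\succeq2I$, and
$$\mathcal R_s'(X)[X-X_\star]\preceq\mathcal R_s(X)-\mathcal R_s(X_\star)\preceq I.$$
Thus $\mathcal R_s'(X)[I]\preceq I/2$. Plain iteration from $4\kappa^2sI$ converges to $X(s)$ at rate $1/2$ in the spectral norm.

*Step 4: local correction.* Put $\mathcal R_0=\mathcal R$ and $X(0)=X_\star$. Suppose $s=0$, or $N^{-c_1}\le s\le2$ for a fixed $c_1$. On a Frobenius ball of radius $N^{-O(1)}$ around $X(s)$, we have $\Pi_{22}(X)\succeq I/(2\kappa)$ and $I+s\mathcal R(X)\succeq I/2$. So $\mathcal R_s'$ is $N^{O(1)}$-Lipschitz there.

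After shrinking the ball polynomially, (P2) gives $\kappa(\mathcal R_s'(X))\le N^{O(1)}$ throughout it. Here we use $D=\Delta$ and (14) if $s>0$, and $D=(\mathcal I-\mathcal R'(X_\star))^{-1}(I)$ if $s=0$.

Given $X_0$ in the ball, apply Theorem 2 to $\mathcal R_s'(X_0)$. The resulting $\mathcal M$ has norm $N^{O(1)}$. For a sufficiently small radius $\rho=N^{-O(1)}$, every $X$ in the ball then satisfies
$$\|\mathcal I-\mathcal M(\mathcal I-\mathcal R_s'(X))\|\le1/2 .$$
Consequently, the iteration
$$X\leftarrow\operatorname{sym}\big(X-\mathcal M(X-\mathcal R_s(X))\big), \tag{16}$$
where $\operatorname{sym}$ takes the symmetric part, halves the Frobenius distance to $X(s)$ at every step.

We fix the constants in order. First choose the radius $\rho_0$ for $s=0$. By (15), choose $s_{\min}=N^{-O(1)}$ so that $\|X(s)-X_\star\|_F\le\rho_0/2$ whenever $s\le s_{\min}$. Then choose a radius $\rho\le\rho_0$ that is valid for all $s\in[s_{\min}/2,2]$.

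*Step 5: prediction.* The function $g(u)=X(e^{-u})$ is holomorphic on $|\operatorname{Im}u|<\pi/4$. By (13), its Frobenius norm is at most some $b=N^{O(1)}$ within distance $1/2$ of the real interval we traverse. Cauchy's estimate gives $\|g^{(d)}\|_F\le d!\,2^db$ on that interval.

Put $h=1/(4d)$ and $s_j=(1+h)^{-j}$. The $d$th finite difference of $g$ satisfies
$$\Big\|X(s_j)-\sum_{i=1}^d(-1)^{i+1}\binom di X(s_{j-i})\Big\|_F\le h^d\,d!\,2^db\le2^{-d}b. \tag{17}$$
Choose $d=O(\log N)$ with $2^{-d}(b+1)\le\rho/2$. If the preceding $d$ points are known within $4^{-d}$, the sum in (17) predicts $X(s_j)$ within $\rho/2$. Then $O(d)$ steps of (16) restore the accuracy $4^{-d}$.

*The algorithm and its cost.* Compute $X(s_{1-d}),\dots,X(s_0)$ within $4^{-d}$ by Step 3. These parameters all lie in $[1,2]$. Predict and correct until $s_j\le s_{\min}$, which takes $O(\log^2N)$ points. The last point is within $\rho_0$ of $X_\star$. Finish with $O(\log(1/\epsilon))$ steps of (16) at $s=0$.

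Each point requires one construction from Theorem 2, with $t=O(m(n+r)^\omega)$ and condition bound $N^{O(1)}$. This gives the stated cost. The total failure probability is at most $\Lambda^{O(1)}e^{-\Lambda}\le1/N$. ∎

For fixed $m$ and $r=O(n)$, the cost is $n^{\omega+o(1)}\log(1/\epsilon)$ whenever $\kappa\le n^{o(\log n)}$. This includes closed loops whose stability margin is an arbitrary inverse polynomial, provided the quantities in Assumption 1 remain polynomial.

## V. Benchmark Equations

Table II lists instances of $(\mathcal P)$. The Appendix reduces the stochastic CARE and the continuous-time generalized Lyapunov equation to the same form.

**Table II.** Instances of $(\mathcal P)$.

| Equation | Data |
|---|---|
| $X=Q+\sum_iA_i^{\mathsf T}XA_i$ | $r=0$, $M=Q$, $C_i=A_i$ |
| Stochastic DARE | $M$ is the stage cost, $C_i=[A_i\ \ B_i]$ |
| $X+\sum_iA_i^{\mathsf T}X^{-1}A_i=Q$ | $r=mn$, $\Pi_{11}=Q$, $\Pi_{12}=[A_1^{\mathsf T}\cdots A_m^{\mathsf T}]$, $\Pi_{22}=I_m\otimes X$ |

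The three test equations of [1] are the single-term cases, assuming the usual condition $G\succeq0$ on the Riccati coefficient. Doubling already solves those cases quickly. Theorem 3 shows that any fixed number of additional terms leaves the exponent unchanged.

To see that this exponent is best possible, take $r=0$, $m=1$, $M=I$ and
$$C_1=\begin{pmatrix}0&U\\0&0\end{pmatrix},\qquad\|U\|\le1 .$$
Assumption 1 holds with $\kappa=2$, and $X_\star=\operatorname{diag}(I,\,I+U^{\mathsf T}U)$. For $U=[U_1\ U_2]$, the solution contains $U_1^{\mathsf T}U_2$. Any solver for $(\mathcal P)$ therefore multiplies arbitrary matrices to the same accuracy.

## VI. Conclusion

Dense stochastic Riccati equations and stable generalized Lyapunov equations have the same arithmetic complexity as their deterministic counterparts, up to a factor $(n\kappa)^{o(1)}$, when the number of terms is fixed. The reason is that resolvents of completely positive maps can be compressed from few evaluations, so that a multilevel solver stays small. These are complexity results in exact arithmetic. The constant in the subpolynomial factor is large, and we make no claim about running time at practical sizes. A floating-point analysis, and a polylogarithmic overhead, remain open.

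## Appendix: Reduction for the Stochastic CARE

Let
$$\Sigma(X)=M+\begin{pmatrix}A^{\mathsf T}X+XA&XB\\B^{\mathsf T}X&0\end{pmatrix}+\sum_iC_i^{\mathsf T}XC_i .$$
The stochastic CARE is $\Sigma(X)/\Sigma_{22}(X)=0$ with $\Sigma_{22}(X)\succ0$. At a solution $X_\star$, put $F=-\Sigma_{22}^{-1}\Sigma_{21}$ and $J=[I;F]$. The solution is stabilizing if some $P\succ0$ satisfies the closed-loop Lyapunov equation
$$J^{\mathsf T}(\Sigma(P)-M)J=-I .$$
Let $\kappa\ge2$ bound the norms of $M$, $A$, $B$, $\sum_iC_i^{\mathsf T}C_i$, $X_\star$, $\Sigma_{22}(X_\star)^{-1}$ and $P$.

Take $h=\kappa^{-c_2}$ for a large absolute constant $c_2$, and define
$$E=[\,I+hA\ \ \ hB\,],\qquad U=\begin{pmatrix}I-hA&-hB\\0&I\end{pmatrix}^{-1}.$$
Expanding the products shows that
$$\Pi(X):=2hU^{\mathsf T}\Sigma(X)U+\operatorname{diag}(X,0)=U^{\mathsf T}\Big(2hM+2h\sum_iC_i^{\mathsf T}XC_i+E^{\mathsf T}XE\Big)U .$$
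This has the form required by $(\mathcal P)$, with $m+1$ terms.

At $X_\star$ we have $\Sigma=[-F\ \ I]^{\mathsf T}\Sigma_{22}[-F\ \ I]$. Hence
$$\Pi_{22}(X_\star)=2hV^{\mathsf T}\Sigma_{22}V\succeq(h/\kappa)I,\qquad V=I-hF(I-hA)^{-1}B .$$
Put $\Gamma=(I-hA-hBF)^{-1}$. The matrix $U^{-1}J\Gamma$ has top block $I$ and is annihilated by $\Pi(X_\star)-\operatorname{diag}(X_\star,0)$. It therefore equals $J_{X_\star}$, and $\mathcal R(X_\star)=X_\star$. Finally,
$$P-\mathcal R'(X_\star)[P]=2h\Gamma^{\mathsf T}\Gamma\succeq hI .$$
By (P2), Assumption 1 holds with $\kappa^{O(1)}$ in place of $\kappa$. The bound of Theorem 3 thus holds in continuous time as well.
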